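# Bipartite Independent Set, Vector-Matrix-Vector, and Linear Queries Are Polynomially Equivalent on Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear query returns an arbitrary integer combination of the edge multiplicities of a hidden multigraph. A bipartite independent set (BIS) query only reports whether two vertex sets are joined by an edge. We prove that for every problem that depends only on the isomorphism class of the underlying graph, $q$ adaptive linear queries can be replaced by $\mathrm{poly}(q,\log n)$ BIS queries. This includes promise and approximation problems. Thus linear, vector-matrix-vector, cut, OR, and BIS queries all have the same power up to a polynomial. The one assumption is that the algorithm remains correct in the presence of parallel edges, and the theorem is false without it. The proof combines Fourier analysis on finite groups with estimates for random permutations that avoid a sparse set of forbidden pairs.

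## 1. Introduction

Algorithms that access a graph through global queries have been studied in a sequence of increasingly strong models. A *BIS query* tests whether there is an edge between two disjoint sets [BHRRS18]. A *cut query* counts the edges leaving a set [RSW18]. Rashtchian, Woodruff, and Zhu [RWZ20] proposed a common generalization, the $\mathsf{u^TMv}$ query, which evaluates the adjacency matrix on two vectors. Stronger still is a *linear query*, which applies any linear functional to that matrix. Algorithms for dynamic graph streams are built from linear queries [AGM12].

The work [RWZ20] offered $\mathsf{u^TMv}$ queries as a unifying model, and asked when they are much more efficient than the earlier queries. There is a matching question in the other direction: how much is lost by allowing only measurements of rank one? One query at a time, the gaps look large. A general measurement is a sum of up to $n$ rank-one measurements, and a BIS query does not even return a count.

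We show that both gaps are at most polynomial for all graph problems, as long as the input may have parallel edges. Parallel edges are standard in dynamic streams, where an edge can be inserted many times, and in the study of cut queries on weighted graphs. For instance, every adaptive sketch of polylogarithmic size for a parameter of the underlying graph gives an algorithm with polylogarithmically many BIS queries.

### 1.1. Related work and other queries

- **Independent Set Queries.** Polylogarithmically many BIS queries suffice to approximately count and sample edges [BHRRS18, DLM20]. We use these algorithms as subroutines. Ordinary independent set queries are exponentially weaker [CLW20].

- **Cut, OR, and Linear Queries.** The closest earlier comparison of the models is by Assadi, Chakrabarty, and Khanna [ACK21]. They study the connectivity of weighted graphs under linear queries, OR queries, and the rectangular versions of both. For minimum cut, see [RSW18, Lee26]. These results concern particular problems.

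- **Universality of Sketches.** Turnstile streaming algorithms that work on very long streams can be converted to linear sketches [LNW14, AHLW16]. For frequency vectors, there are sketches that estimate large classes of sums at once [BO10, Wan24]. Our theorem starts from an arbitrary adaptive sketch of a graph and reduces it to a much weaker oracle.

- **Simulations from Symmetry.** A random relabeling makes testers for dense graphs non-adaptive [GT03], and it rules out exponential quantum speedups in the adjacency matrix model [BCGKPW20]. The simulation lemma of [RWZ20] uses rotational invariance to replace $\mathsf{u^TMv}$ queries by entry queries. We have only vertex relabelings available, and a single query may involve all $\binom n2$ pairs.

### 1.2. Our Results

The main result is Theorem 5.1: *for every graph problem on multigraphs, $q$ adaptive linear queries can be simulated by $\mathrm{poly}(q,\log n)$ BIS queries.* Table 1 lists its two components and its consequences. The polynomial has a fixed but large degree, so the theorem is informative for $q\le n^{c}$ with a small constant $c$. We do not bound running time.

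**Table 1.** Summary for constant accuracy and success probability.

| Task | Result | Reference |
|---|---|---|
| **Simulations** | | |
| $q$ linear queries, random multiplicities | $\mathrm{poly}(q,\log n)$ OR queries | Theorem 3.1 |
| $q$ OR queries, random vertex labels | $\mathrm{poly}(q,\log n)$ BIS queries | Theorem 4.1 |
| **Graph Problems** | | |
| Any problem on the underlying graph | all five models polynomially equivalent | Theorem 5.1 |
| Weighted cut values and subgraph counts | linear algorithms give BIS algorithms for simple graphs | Corollary 5.2 |
| Any total property | complexity determined by polynomial sparsity | Corollary 5.3 |
| Matching number within a factor $n^{1/2-\Omega(1)}$ | $n^{\Omega(1)}$ adaptive linear queries needed | Theorem 5.4 |

**General Techniques.** In the first step, we give the edges random heavy-tailed multiplicities. This suppresses every Fourier coefficient of the answers, except those whose restriction to the edges has small $\ell_1$ norm modulo one. The surviving information can be recovered by sampling edges with OR queries. To handle adaptivity, we approximate the probability of each transcript with small *relative* error.

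In the second step, we run the OR algorithm on a randomly relabeled graph, without ever choosing the whole relabeling. We expose a few of its values, so that the negative answers constrain the rest only weakly. The resulting conditional probabilities have an explicit approximation, which BIS queries can evaluate and sample from.

**Organization.** Section 2 has preliminaries. Sections 3 and 4 give the two simulations. Section 5 derives the results for graph problems, and Section 6 concludes.

## 2. Preliminaries

Let $\Omega$ be the set of pairs in $[n]$. A *graph* is a subset of $\Omega$. A *multigraph* is a vector $X\in\{0,\dots,n^2\}^\Omega$, and its *underlying graph* is its support. A linear query returns $\sum_e W_eX_e$, where the $W_e$ are integers with $O(\log n)$ bits. An OR query reports whether a given set $F\subseteq\Omega$ contains an edge. Algorithms are randomized and adaptive.

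Logarithms are base 2, and $C$ denotes a sufficiently large absolute constant. Distance between distributions means total variation distance. We prove error bounds of the form $O(\delta)$, which give $\delta$ after rescaling.

We use the following coupling bound. Suppose that two Markov processes have transition distributions at distance $d(s)$ from each state $s$ in some good set. Then the distance between the processes is at most the probability that the first one leaves the good set, plus the expected sum of $d(s)$ along the first one until then.

**Theorem 2.1** ([DLM20]). *Given $R,R'\subseteq[n]$, we can use $\mathrm{poly}(\log n,1/\gamma)$ BIS queries to estimate the number $Z$ of ordered edges in $R\times R'$ within a factor $1\pm\gamma$, with failure probability $n^{-20}$. At the same cost, we can output either nothing or an edge, so that each of these edges is output with probability $(1\pm\gamma)/Z$.*

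Here the algorithms of [DLM20] are applied to the bipartite graph on disjoint copies of $R$ and $R'$. A query with overlapping sides costs $O(\log n)$ BIS queries, because the two endpoints of an edge differ in some bit. In particular, we can estimate degrees and sample neighbors.

**Lemma 2.2.** *Let $H$ be a hidden graph. Let $\phi_1,\dots,\phi_J,\psi$ be known functions on $\Omega$ with $|\phi_j|\le\psi$, and let $\mu\ge\sum_{e\in H}\psi(e)$ be known. With probability $1-\delta$, we can estimate all sums $\sum_{e\in H}\phi_j(e)$ within $\gamma\mu$, using $\mathrm{poly}(1/\gamma,\log(nJ/\delta))$ OR queries.*

*Proof.* Let $k=C\gamma^{-2}\log(2J/\delta)$. Put each pair in $F$ independently with probability $p_e=\min(1,k\psi(e)/\mu)$. With probability $1-\delta/2$ we have $|F\cap H|\le2k$, and binary search lists this set with $O(k\log n)$ queries. The estimate $\sum_{e\in F\cap H}\phi_j(e)/p_e$ is unbiased. Its random terms are bounded by $\mu/k$, and its variance is at most $\mu^2/k$. Bernstein's inequality finishes the proof. ∎

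## 3. From Linear Queries to OR Queries

For a distribution $\nu$ on positive integers, let $H^\nu$ be the multigraph in which the edges of $H$ receive independent multiplicities from $\nu$. This section does not use symmetry.

**Theorem 3.1.** *For $0<\varepsilon<1$, there is a distribution $\nu$ on $[n^2]$ with mean at most $1+\varepsilon$ and the following property. For every algorithm $\mathcal A$ making $q$ linear queries, there is an algorithm making $\mathrm{poly}(q,\log n,1/\varepsilon,1/\delta)$ OR queries whose output on every graph $H$ is within distance $\delta$ of the output of $\mathcal A$ on $H^\nu$.*

### 3.1. A Smoothing Lemma

A *character* of a finite abelian group $\Gamma$ is a homomorphism $\xi:\Gamma\to\mathbb R/\mathbb Z$. We write $\|\theta\|$ for the distance from $\theta$ to the nearest integer, and $\hat g(\xi)=\sum_y g(y)e^{2\pi i\xi(y)}$. The last step of the next proof is the Bernoulli part extraction of McDonald [McD79].

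**Lemma 3.2.** *Let $0<\gamma<1$, $B\ge\log|\Gamma|+C\log(2/\gamma)$, and $R=CB^2/\gamma^2$. Let $f$ be the distribution of $y_0+\sum_e r_ez_e$, where $y_0,z_e\in\Gamma$ and the $r_e$ are independent fair bits. Suppose that every character outside a set $\Xi$ satisfies $\sum_e\|\xi(z_e)\|^2\ge R$. If $\|\xi(z)\|\le0.01$ for all $\xi\in\Xi$, then for all $y$,*
$$f(y+z)\le(1+\gamma)f(y)+2^{-B}.$$

*Proof.* Split the summands randomly into $J=\lfloor R/(40B)\rfloor$ groups. By Chernoff and union bounds, there is a split in which every group has $\sum_e\|\xi(z_e)\|^2\ge20B$ for every $\xi\notin\Xi$. Let $g$ be the distribution of the sum of one group. For $\xi\notin\Xi$,
$$|\hat g(\xi)|=\prod_e|\cos\pi\xi(z_e)|\le e^{-40B}.$$

Let $\phi:\mathbb R/\mathbb Z\to\mathbb R$ be the 1-Lipschitz function that equals $\theta$ on $[-0.01,0.01]$ and vanishes for $\|\theta\|\ge0.02$. Expand $e^{2\pi i\phi(\theta)}-1=\sum_{a\in\mathbb Z}c_ae^{2\pi ia\theta}$. The derivative of this function has $L_2$ norm at most $0.4\pi$. By Cauchy–Schwarz,
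$$\sum_a|c_a|\le0.02\pi+0.4\pi/\sqrt{12}<1/2.$$
The Fourier transform of $g(y-z)-g(y)-\sum_ac_ag(y-az)$ vanishes on $\Xi$ and has modulus at most $3e^{-40B}$ elsewhere. So this function has $\ell_1$ norm at most $1/2$, and $\sum_y|g(y-z)-g(y)|\le1$.

It follows that $g_0(y)=\min(g(y),g(y+z))$ has mass at least $1/2$. Also $g(y)\ge(g_0(y)+g_0(y-z))/2$. Thus $g$ is a mixture in which, with probability at least $1/2$, the sum contains an independent fair bit times $z$.

Condition on which groups are of this kind. Except with probability $e^{-J/8}$, their number $k$ is at least $J/4$. The total is then $Y'+Az$, where $A\sim\mathrm{Bin}(k,1/2)$ is independent of $Y'$. We have $\Pr[A=a+1]\le(1+\gamma)\Pr[A=a]$ whenever $a\ge k/(2+\gamma)$. The other values of $a+1$ have total probability $e^{-\Omega(\gamma^2J)}$. Multiplying by $\Pr[Y'=y-az]$ and summing over $a$ proves the lemma. ∎

### 3.2. The Simulation

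We describe the relevant characters by a small dissociated set, as in Chang's lemma and its use for sketching [HLY19]. We find them by repeated refinement, in the spirit of iterative row sampling [LMP13].

*Proof of Theorem 3.1.* Fix the coins of $\mathcal A$. Its answers are determined by their residues modulo some $N=\mathrm{poly}(n)$. Let $b=q\lceil\log N\rceil$. The decision tree has at most $2^b$ internal nodes. At a node that makes the $s$-th query, the first $s$ queries define a map $W:\Omega\to\Gamma=\mathbb Z_N^s$. For a character of this group, put
$$M(\xi)=\sum_{e\in H}\|\xi(W_e)\|.$$
Set $\gamma=\delta/q$ and $B=2b+C\log(2/\gamma)$, and let $R$ be as in Lemma 3.2.

**The multiplicities.** Let $\sigma=\varepsilon/(2\ln n+2)$. The simulator draws an integer $k_e$ independently for each pair. It has $\Pr[k_e=k]=\sigma/k^2$ for $1\le k<n^2$, and is zero otherwise. Thus $\mathbb Ek_e\le\varepsilon$. An edge receives multiplicity $X_e=1+r_ek_e$, where the $r_e$ are fair bits that the simulator never draws. This defines $\nu$.

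Summing over $k\le1/(2\|\theta\|)$ gives $\mathbb E\|k_e\theta\|^2\ge\sigma(\|\theta\|-n^{-2})/4$. Let $R_1=16R/\sigma$. Apply Chernoff bounds and take a union bound over the at most $2^{2b}$ choices of a node and a character. With probability $1-\delta$, all of them satisfy
$$M(\xi)\ge R_1\ \Longrightarrow\ \sum_{e\in H}\|\xi(k_eW_e)\|^2\ge R, \tag{3.1}$$
$$M(\xi)\le4R_1\ \Longrightarrow\ \sum_{e\in H}\min\big(1,(1+k_e)\|\xi(W_e)\|\big)\le24R_1. \tag{3.2}$$
Fix such $k_e$. At a given node, let $f$ be the distribution of $\sum_{e\in H}X_eW_e$ over the bits $r_e$. We show how to approximate $f$ at every point. All uses of Lemma 2.2 are run so that their total failure probability is at most $\delta$.

**Finding the characters.** For any set $\Xi$ of characters, choose a maximal subset $\xi_1,\dots,\xi_d$ with distinct subset sums. Then $d\le b$, and every $\xi\in\Xi$ is a combination of the $\xi_j$ with coefficients in $\{0,\pm1\}$. Write $\chi=(\xi_1,\dots,\xi_d)$ and $|v|=\sum_j\|v_j\|$. Then $\|\xi(z)\|\le|\chi(z)|$ for all $\xi\in\Xi$.

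We maintain a set $\Xi$ that contains every character with $M(\xi)<R_1$, and a bound $\mu$ on $M$ over $\Xi$. Initially $\Xi$ contains all characters and $\mu=n^2$. While $\mu>4R_1$, apply Lemma 2.2 with $\psi(e)=|\chi(W_e)|$, whose sum over $H$ is at most $b\mu$. This estimates $M$ on all of $\Xi$ within $\mu/8$. Keep the characters whose estimates are at most $3\mu/8$, and halve $\mu$. After $O(\log n)$ rounds, $M\le4R_1$ on $\Xi$. From now on $\chi$ refers to this final set.

**Smoothing.** Let $F(v)=e^{-200B|v|}$ and $Z=\sum_{z\in\Gamma}F(\chi(z))\ge1$. The distribution $F(\chi(z))/Z$ gives mass at most $2^{-B}$ to the set where $|\chi(z)|>0.01$. For every other $z$, Lemma 3.2 applies to both $z$ and $-z$, by (3.1). Convolving $f$ with this distribution therefore gives
$$\frac1Z\,\mathbb E\,F\Big(\chi(y)-\sum_{e\in H}X_e\chi(W_e)\Big)=(1\pm\gamma)f(y)\pm O(2^{-B}). \tag{3.3}$$

**Evaluating the left side.** Let $\psi_e=(1+k_e)|\chi(W_e)|$. By (3.2), $\sum_{e\in H}\min(1,\psi_e)\le K_0:=24bR_1$. Call a pair *heavy* if $\psi_e\ge\eta_0:=\gamma^2/(CK_0B^5)$, and *light* otherwise. There are at most $K_0/\eta_0$ heavy edges, and we list them with OR queries.

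For each light edge, lift $\chi(W_e)$ to the shortest vector $\theta_e\in\mathbb R^d$. Let $V=\sum X_e\theta_e$, summed over the light edges. These edges satisfy $\sum\psi_e^2\le\eta_0K_0$. Hoeffding's inequality in each coordinate shows that $\|V-\mathbb EV\|_1\le\gamma/B$, except with probability $2^{-B}$. Lemma 2.2 gives a vector $v$ with $\|v-\mathbb EV\|_1\le\gamma/B$.

Replace the contribution of the light edges in (3.3) by $v$, and call the resulting function $\tilde f$. The simulator can compute $\tilde f$ with no further queries. Since $\ln F$ is $200B$-Lipschitz and $F/Z\le1$,
$$\tilde f(y)=(1\pm O(\gamma))f(y)\pm O(2^{-B})\qquad\text{for all }y.$$

**Answering.** Let $y'$ be the previous answers. The simulator returns $a$ with probability proportional to $\tilde f(y',a)$. The real algorithm reaches this node exactly when the first $s-1$ measurements equal $y'$. Hence its next answer has probability proportional to $f(y',a)$.

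If the node is reached with probability at least $\delta2^{-b}$, the two distributions are at distance $O(\gamma+N2^{b-B}/\delta)=O(\gamma)$. The real algorithm visits some other node with probability at most $\delta$. The coupling bound gives total error $O(\delta)$. ∎

## 4. From OR Queries to BIS Queries

**Theorem 4.1.** *For every algorithm $\mathcal O$ making $q$ OR queries, there is an algorithm making $\mathrm{poly}(q,\log n,1/\delta)$ BIS queries whose output on every graph $G$ is within distance $\delta$ of the output of $\mathcal O$ on a uniformly random relabeling of $G$.*

Fix the coins of $\mathcal O$. Replace each OR query by a scan of its pairs that stops at the first edge, and never ask about a pair twice. This standard conversion (see [KLMY21]) gives a decision tree on single pairs with at most $q$ positive answers on each path. The tree has at most $n^{2q+2}$ nodes.

Notation in this section is independent of Section 3. We use the parameters
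$$B=\lceil10(q+1)\log n\rceil,\quad t=CB^6,\quad T=100t\log n,\quad K=100tT\log^2n,$$
$$\eta=\frac{\delta^2}{K\log^2n},\quad\lambda=\frac{20\ln n}{\eta},\quad\Lambda=1000\ln n,\quad h=\frac{C\Lambda\lambda K}{\delta},\quad\gamma=\frac{\delta}{\Lambda Th}.$$
We may assume $n\ge\gamma^{-4}$. Otherwise $n$ is polynomial in $q\log n/\delta$, so we can relabel explicitly and spend $n$ BIS queries on each OR query.

Let $d(i)$ be the degree of vertex $i$. Fixing the coins in Theorem 2.1 gives a function $\hat d$ that we can evaluate with few queries. With probability $1-O(1/n)$ it satisfies $\hat d(i)=(1\pm\gamma)d(i)$ for all $i$, which we assume.

### 4.1. Cells, Links, and Hubs

We write $i,j$ for vertices of $G$, and $\alpha,\beta$ for the labels seen by $\mathcal O$. A *cell* is a pair $(i,\alpha)$. A *line* is a row or column of the grid of cells. The random relabeling $\pi$ is a set of $n$ cells, one in each line.

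A query $\{\alpha,\beta\}$ creates a *link* between $(i,\alpha)$ and $(j,\beta)$ for every ordered edge $(i,j)$ of $G$. Its answer is positive exactly when $\pi$ contains both ends of one of these links.

At a node of the tree, let $Q$ be the set of pairs queried so far, including the current one. We make the following definitions at each node.

- The *level* of a label is its degree in $Q$, rounded down to a power of two. An untouched label has level 0. Let $s_f$ be the number of labels of level at least $f$.
- Let $I_f=\{i:\hat d(i)f>Tn\}$. The cell $(i,\alpha)$ is a *hub* if $i\in I_f$ for the level $f$ of $\alpha$.
- A link is *counted* if neither end was a hub at the node that created it. The *load* $L(x)$ is the number of counted links at the cell $x$, divided by $n$.
- Let $N_{fg}$ be the number of ordered pairs in $Q$ whose levels were $(f,g)$ when they were queried. Let $E_{fg}$ be the set of ordered edges $(i,j)$ with $i\notin I_f$ and $j\notin I_g$.

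The counted links of a query with levels $(f,g)$ correspond to $E_{fg}$. A label takes part in at most $f$ queries while it has level $f$. Hence
$$N_{fg}\le\min(fs_f,\ gs_g,\ s_fs_g). \tag{4.1}$$
A cell that is not a hub has at most $4Tn$ links, so $L(x)\le4T$ for every cell.

Call a node *safe* if a Poisson process with rate $1/(tn)$ per cell contains both ends of a link with probability less than $1/2$. Ancestors of safe nodes are safe.

**Lemma 4.2.** *With probability $1-O(1/n)$, every visited node is safe, and $\pi$ contains no hub at any visited node. At a safe node,*
$$|I_f|s_f\le4tn\qquad\text{and}\qquad|E_{fg}|N_{fg}\le24tTn^2. \tag{4.2}$$
*Moreover, at a safe node there are at most $Kn^2$ counted links, and every hub had load at least 1 before the query that made it a hub.*

*Proof.* Consider an unsafe node, and take the union of $t$ independent copies of the Poisson process. Except with probability $2^{-B-1}$, at least $t/4$ copies contain a link and no line has more than $B$ points. We can then choose $t/(16B)$ of these links on disjoint lines.

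Let each line pick one of its points uniformly, and keep the points picked by both of their lines. The chosen links survive independently, each with probability at least $B^{-4}$. So more than $q+1$ survive, except with probability $2^{-B-1}$. The kept points form a partial matching whose distribution is invariant under permutations of the rows and of the columns. A uniform completion of it is therefore distributed as $\pi$.

To visit the node, $\pi$ must contain at most $q+1$ links. Thus an unsafe node is visited with probability at most $2^{-B}$.

Given that a particular hub lies in $\pi$, its number of neighbors in $\pi$ is hypergeometric with mean at least $T/2$. This number is at most $q+1$ with probability at most $2^{-B}$. A union bound over nodes and cells proves the first claim.

Now take a safe node, and split the Poisson process into two halves of rate $1/(2tn)$. If $|I_f|s_f>4tn$, the first half contains a hub with probability at least $1-e^{-2}$. A hub has at least $Tn/2$ neighbors, so the second half contains one of them with probability at least $1-e^{-2}$. This contradicts safety.

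Next consider the $|E_{fg}|N_{fg}$ ordered counted links with levels $(f,g)$. Each cell is the first end of at most $2Tn$ of them, and likewise for the second end. Let $Z$ count the occurrences of these links from the first half to the second. Then
$$\mathbb EZ=\frac{|E_{fg}|N_{fg}}{4t^2n^2},\qquad\operatorname{Var}Z\le\Big(1+\frac{2T}t\Big)\mathbb EZ.$$
Safety and Chebyshev's inequality give $\mathbb EZ\le6T/t$. This proves (4.2). Summing over $f$ and $g$ bounds the number of counted links.

Finally, (4.2) shows that there are at most $8tn\log n$ hubs. Just before a cell becomes a hub, it has at least $Tn/2-n$ links. Those that do not lead to hubs are counted, and there are at least $n$ of them. ∎

### 4.2. Sampling Counted Links

Almost all edges of $G$ may touch $I_f$ or $I_g$, so uniform edge sampling need not find $E_{fg}$. We first subsample the vertices.

**Lemma 4.3.** *At a safe node whose query has levels $(f,g)$, there is a procedure making $\mathrm{poly}(\log n,1/\gamma)$ BIS queries that outputs either nothing or an element of $E_{fg}$. Each element is output with probability $(1\pm O(\gamma))\rho$, where*
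$$\rho=\frac{\gamma^3N_{fg}}{16t^2Tn^2}.$$

*Proof.* Set
$$r=\frac{\gamma s_f}{4tn},\qquad r'=\frac{\gamma s_g}{4tn},\qquad\kappa=\frac{\gamma N_{fg}}{Ts_fs_g}.$$
Draw independent vertex sets $R$ and $R'$ with inclusion probabilities $r$ and $r'$. Let $Z$ be the number of ordered edges in $R\times R'$, and let $\hat Z$ be its estimate from Theorem 2.1. With probability $\min(1,\kappa\hat Z)$, sample one of these edges, and output it if it lies in $E_{fg}$.

Fix $(i,j)\in E_{fg}$, and condition on $i\in R$ and $j\in R'$. By (4.2), with probability at least $1-2\gamma$, the set $R$ avoids $I_f$ and $R'$ avoids $I_g$. In that case $Z$ counts only edges of $E_{fg}$. The expected number of such edges is at most
$$1+d(i)r'+d(j)r+|E_{fg}|rr'.$$
Each term is at most $\gamma/\kappa$, by (4.1), (4.2), $d(i)\le2Tn/f$, and $d(j)\le2Tn/g$. Thus $\kappa Z\le1/2$ with conditional probability $1-O(\gamma)$. The edge is therefore output with probability $(1\pm O(\gamma))rr'\kappa$. ∎

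### 4.3. Random Permutations with Sparse Constraints

Consider an $m\times m$ grid with weights $w(x)\in[0,1]$. A cell is *live* if its weight is positive. The *deficiency* of a set of cells is the sum of $1-w(x)$ over the set. Let $\sim$ be a symmetric relation between cells that share no line, such that
$$(i,\alpha)\sim(j,\beta)\iff(i,\beta)\sim(j,\alpha). \tag{4.3}$$
Let $\sigma$ be a random permutation containing no two related cells, chosen with probability proportional to $\prod_{x\in\sigma}w(x)$.

For a function $v$ on cells, let $\bar v(i)$ and $\bar v(\alpha)$ be its row and column averages. Define
$$[v](i,\alpha)=\frac{v(i,\alpha)}{m\,\bar v(i)\,\bar v(\alpha)},\qquad p_0=[w],\qquad\ell(x)=\sum_{y\sim x}p_0(y),\qquad p=[w(1-\ell)].$$
We will expose more than $1/\eta$ cells, so relative error $O(\eta)$ per cell would not suffice. The factor $1-\ell$ supplies the extra accuracy.

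**Lemma 4.4.** *Let $\eta$ be below a small absolute constant, and let $m\ge\eta^{-2}$. Suppose that:*

- *each line has deficiency at most $m/50$, and the grid has deficiency at most $\eta^2m^2$;*
- *each live cell has at most $2\eta m$ live neighbors, and there are at most $\eta^2m^3$ related live pairs.*

*Then $\Pr[x\in\sigma]=(1\pm O(\eta^2))p(x)$. If $x$ and $y$ are unrelated and share no line, then $\Pr[x,y\in\sigma]=(1\pm O(\eta))p(x)p(y)$.*

*Proof.* Conditioning on a cell deletes its two lines and sets the weights of its neighbors to zero. After conditioning on at most four cells, line averages change by $O(\eta)$. The hypotheses then still hold, with $40$ in place of $50$ and slightly larger constants elsewhere. We apply the estimates below to such conditioned grids as well.

**Upper bounds.** This step is the lopsided local lemma argument of Erdős and Spencer [ES91]. The weight of $\sigma$ is a product of factors $1-c\,\mathbf 1[S'\subseteq\sigma]$. There is one for each cell, with $c=1-w$, and one for each related live pair, with $c=1$. We claim that under the distribution defined by any subset of the factors, every set $S$ of at most three cells satisfies
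$$\Pr[S\subseteq\sigma]\le2\,(m-|S|)!/m!. \tag{4.4}$$

Suppose first that no factor touches a line of $S$. For $(i,\alpha)\in S$, replacing $(i,\alpha),(j,\beta)$ by $(i,\beta),(j,\alpha)$ cannot decrease the weight. Applying this switch to one cell of $S$ at a time gives (4.4) without the factor 2.

In general, remove the factors that touch the lines of $S$. By induction on the number of factors, the expectation of their product under the remaining distribution is at least $1-6(1/20+O(\eta))\ge1/2$. Restoring them therefore at most doubles the probability. This proves (4.4).

For a single cell $y$, the same argument gives $\Pr[y\in\sigma]\le(1+O(D_y))/m$. Here $D_y$ is the deficiency of its two lines divided by $m$, plus the number of related live pairs touching those lines divided by $m^2$. The average of $D_y$ is $O(\eta^2)$, and the probabilities sum to $m$. Hence
$$\sum_y\big|\Pr[y\in\sigma]-1/m\big|=O(\eta^2m). \tag{4.5}$$

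**A switching identity.** Fix a live cell $x=(i,\alpha)$. A permutation not containing $x$ contains unique cells $(i,\beta)$ and $(j,\alpha)$. Replace them by $x$ and $(j,\beta)$. Sum the product of the weights of all $m+2$ cells, over all switches in which neither permutation has a related pair. Grouping this sum by the first permutation or by the second gives
$$w(x)\,U=\Pr[x\in\sigma]\,V. \tag{4.6}$$
Here $U$ is the expectation of $w(j,\beta)$ times the indicator that $x\notin\sigma$ and that neither $x$ nor $(j,\beta)$ has a neighbor in $\sigma$. Also,
$$V=\sum_{j\ne i,\ \beta\ne\alpha}\Pr[(j,\beta)\in\sigma\mid x\in\sigma]\;w(i,\beta)\,w(j,\alpha)\,(1-c_{j\beta}),$$
where $c_{j\beta}$ is the probability that $(i,\beta)$ or $(j,\alpha)$ has a neighbor in $\sigma$, given $x,(j,\beta)\in\sigma$. By (4.3), the two inserted cells are never related to each other.

By (4.4), the expectation of $1-w(j,\beta)$ in $U$ is $O(\eta^2)$. So is the probability that $(j,\beta)$ is live and has a neighbor in $\sigma$. The Bonferroni inequalities then give
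$$U=1-\sum_{y\sim x}\Pr[y\in\sigma]\pm O(\eta^2). \tag{4.7}$$
By (4.5), replacing the conditional probabilities in $V$ by $1/m$ changes $V$ by $O(\eta^2m)$.

**First order.** By (4.4), we have $U=1-O(\eta)$, and $c_{j\beta}=O(\eta)$ in every nonzero term of $V$. So (4.6) gives $\Pr[x\in\sigma]=(1\pm O(\eta))p_0(x)$. Applying this to the grid conditioned on $x$ proves the claim about pairs.

**Second order.** Substituting the first-order estimate into (4.7) gives $U=1-\ell(x)\pm O(\eta^2)$. Similarly, Bonferroni and the first-order estimate in the conditioned grid give
$$c_{j\beta}=\ell(i,\beta)+\ell(j,\alpha)\pm O(\eta^2+e_{j\beta}/m).$$
Here $e_{j\beta}$ counts the live neighbors of $(i,\beta)$ or $(j,\alpha)$ that are excluded by the conditioning or are common to both. We set $e_{j\beta}=0$ if any of $(i,\beta),(j,\alpha),(j,\beta)$ is not live.

We claim that $e_{j\beta}$ has average $O(\eta^2m)$ over $(j,\beta)$. By symmetry, consider the live neighbors $y$ of $(i,\beta)$. There are four cases.

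- Those related to $x$, and those related to $(j,\alpha)$, each contribute at most $4\eta^2m$ on average, by the degree bound.
- Those related to $(j,\beta)$ contribute at most $2\eta^2m$, by the bound on related pairs.
- Those in row $j$ contribute at most $2\eta$.
- If $y=(j',\alpha)$, then $(j',\beta)\sim x$ by (4.3). The cell $x$ has at most $2\eta m+\eta^2m^2$ neighbors, live or not. So this case contributes $O(\eta^2m)$.

Consequently $V$ is, within a factor $1\pm O(\eta^2)$, equal to $m$ times the product of the averages of $w(1-\ell)$ over row $i$ and column $\alpha$. Substituting into (4.6) finishes the proof. ∎

### 4.4. The Exposure Process

We now run the decision tree with the true $\pi$, and reveal some additional information along the way. To *expose* a line is to reveal its cell in $\pi$. That cell and both of its lines are then called exposed. To *mark links at rate $a$* is to give each of them an independent Poisson$(a)$ number of marks. Put
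$$u(x)=e^{-\lambda L(x)}\,\mathbf 1[L(x)\le\eta].$$
For each query $\{\alpha,\beta\}$, perform the following steps.

1. Mark the new counted links at rate $\Lambda\lambda/n^2$. Expose the lines of all marked links, one at a time.
2. For each of $\alpha$ and $\beta$ in turn, update $u$ on its column to include the new links. If the label is unexposed, expose its cell $x\in\pi$ with probability $1-u_{\rm new}(x)/u_{\rm old}(x)$.
3. If exactly one of $\alpha,\beta$ is exposed, mark the new counted links at its cell at rate $\Lambda/n$. Expose the lines of all marked links, one at a time.
4. Answer the query. If the answer is positive, expose both labels.

A *state* records everything revealed so far, including the marks. Call a link *old* if its query has been answered. On the grid of unexposed lines, let $w(x)=0$ if an old link joins $x$ to an exposed cell, and $w(x)=u(x)$ otherwise. Let $\sim$ be the relation given by the old links. It satisfies (4.3).

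Given the state, the unexposed part of $\pi$ has exactly the distribution of $\sigma$ in Section 4.3. Indeed, the marks give no information about $\pi$, and the probabilities of surviving Step 2 telescope to $u(x)$. The only other information is that the negative answers were correct.

Call a state *regular* if its node is safe, at most $h$ cells are exposed, none of them is a hub, and each unexposed line has deficiency at most $3n/200$.

**Lemma 4.5.** *With probability $1-O(\delta)$, all states are regular. Lemma 4.4 applies at every regular state.*

*Proof.* For any function $0\le a\le a_{\max}$ on cells,
$$\Pr\Big[\sum_{x\in\pi}a(x)>\frac5n\sum_xa(x)+Ba_{\max}\Big]\le e^{-B}. \tag{4.8}$$
To see this, expand the exponential moment of $\sum_{x\in\pi}a(x)/a_{\max}$ as a product over cells, and use $\Pr[S\subseteq\pi]\le(e/n)^{|S|}$.

At every safe node, apply (4.8) to $a=L$. For each line that touches at most $n^2/(200\lambda)$ counted links, also apply it to
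$$a(x)=\min\big(\eta,\ \tfrac1n\cdot\#\{\text{counted links from $x$ to that line}\}\big).$$
With probability $1-O(1/n)$, all these applications succeed. They give
$$\sum_{x\in\pi}L(x)\le11K\qquad\text{and}\qquad\sum_{x\in\pi}a(x)\le(B+5)\eta\le\frac1{200}. \tag{4.9}$$
Fix a $\pi$ satisfying (4.9) and the first claim of Lemma 4.2.

The expected numbers of cells exposed in Steps 1–4 are at most $4\Lambda\lambda K$, $22\lambda K$, $22\Lambda K$, and $2q$, respectively. So with probability $1-\delta$, the total is at most $h$.

With probability $1-O(1/n)$, the marks have two further properties for every line. One of the first $\lceil n^2/(200\lambda)\rceil$ links touching the line in Step 1 is marked, if there are that many. The same holds for the first $\lceil n/200\rceil$ links touching it in Step 3.

By Lemma 4.2, hubs have $u=0$. So only counted links matter for the deficiency of an unexposed line. This deficiency has three sources, each contributing at most $n/200$.

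- The loss $1-u(x)$ is at most $\lambda/n$ for each link included in $u(x)$. All these links have passed through Step 1.
- An old link may lead to a cell that was already exposed when its query was answered. All these links have passed through Step 3.
- An old link may lead to a cell $x$ that was exposed later. The cell $x$ has at most $\eta n$ such links, since it survived Step 2 for each of their queries. Apply (4.9) at the last answered node.

This proves the first claim.

At a regular state, $m\ge n-h$. Links between live cells are counted. So there are at most $Kn^2$ old links between live cells, with at most $\eta n$ at any one cell. The total deficiency is at most $(2\lambda K+4Th)n$. Since $n\ge\gamma^{-4}$, the hypotheses of Lemma 4.4 hold. ∎

### 4.5. The Simulation

*Proof of Theorem 4.1.* The simulator generates the states of the exposure process without drawing $\pi$. We describe its behavior at regular states, where $p(x)\le3/n$. We set $p=0$ on exposed lines.

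**Evaluating $p$.** The counted links at $x=(i,\alpha)$ are among the at most $4Tn$ links created while $x$ was not a hub. We sample these links by choosing a query and a neighbor of $i$. The function $\hat d$ tells us whether a sampled link is counted. This estimates $L(x)$, before or after the current query, to any inverse polynomial additive error.

With at most $h$ single-pair queries, we then estimate $w(x)$. Ignoring the cutoff at $\eta$ changes $w(x)$ by at most $n^{-20}$. Sampling cells of a line estimates its average, and hence $np_0(x)$. If $x$ is a hub, then $w(x)=0$. Otherwise, sampling its links estimates $\ell(x)$. Another round of line averages gives $np(x)$. The nesting has constant depth, so additive error $\gamma$ costs polynomially many queries.

**Generating marks.** We can generate a Poisson process on each of the following sets.

- *The new counted links, at rate $a/n^2$.* Call Lemma 4.3 a Poisson number of times, with mean $a/(\rho n^2)$. This mean is $a/N_{fg}$ times a polynomial. Along any path, $\sum1/N_{fg}=O(\log^3n)$, because each query increases its own counter.
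- *The new counted links at an exposed cell $(i,\alpha)$, at rate $a/n$.* Sample a Poisson number of neighbors of $i$, with mean $a\hat d(i)/n$, and keep the counted links. These means sum to $O(aTh)$ along a path.
- *The cells of a line, at rate $a/n$.* This needs no queries.

In each case the rates have relative error $O(\gamma)$. This implements the marking in Steps 1 and 3. Thinning gives any smaller rates that we can estimate, with error $O(\gamma)$ times the rate before thinning.

**Drawing outcomes.** Every other transition chooses one of several mutually exclusive outcomes, or none of them. By Lemma 4.4, we can use the following probabilities.

| Transition | Outcome | Probability | Relative error |
|---|---|---|---|
| Exposing a line | cell $x$ of the line | $p(x)$ | $O(\eta^2)$ |
| Step 2 | cell $x$ of the column | $p(x)(1-e^{-\lambda k(x)/n})$ | $O(\eta^2)$ |
| Step 4, one label exposed | other end $y$ of a new link at its cell | $p(y)$ | $O(\eta^2)$ |
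| Step 4, neither exposed | new link $\{x,y\}$ | $p(x)p(y)$ | $O(\eta)$ |

Here $k(x)$ is the number of new counted links at $x$. The second row has an additional absolute error of at most $n^{-20}$ per cell, from the cutoff. We divide its probability equally among those $k(x)$ links. Each share is at most $3\lambda/n^2$. We can estimate it, because $(1-e^{-z})/z$ is Lipschitz for $z\ge0$.

In Step 4 only counted links have positive probability. If both labels are exposed, one single-pair query gives the answer. This happens at most $h^2$ times.

To draw outcomes with probabilities $a_e$, generate a Poisson process with rates $a_e/\gamma^2$ by thinning. If it has $Z$ points, output a uniformly random one with probability $\min(1,\gamma^2Z)$. Let $a=\sum_ea_e$. Each outcome then has probability at most $a_e$, and the total shortfall is
$$\mathbb E(\gamma^2Z-1)_+\le(a-1)_++O(\gamma a).$$
For $a\ge1/2$, this follows from the variance of $Z$. For $a<1/2$, the left side is at most $a\Pr[Z+1>\gamma^{-2}]=O(\gamma^2a)$. The term $(a-1)_+$ is bounded by the error already present in the $a_e$.

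**Total error.** Apply the coupling bound along the exposure process, until its first irregular state. The probabilities of exposing a cell have expected sum at most $h+2$. The probabilities of positive answers have expected sum at most $q$. So the errors in the table contribute $O(\eta^2h+\eta q)=O(\delta)$.

The rates before thinning, without the factor $\gamma^{-2}$, sum to $O(\Lambda\lambda K+\Lambda Th)$. Sampling and estimation contribute $O(\gamma)$ times this amount, which is $O(\delta)$. With Lemma 4.5, the two processes are at distance $O(\delta)$.

The expected number of BIS queries at regular states is polynomial. Stopping after $1/\delta$ times this bound adds error $O(\delta)$ and makes the bound hold in the worst case. The answers in the exposure process are exactly those that $\mathcal O$ receives on the relabeled graph. ∎

## 5. Graph Problems

### 5.1. Equivalence of the Query Models

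A *graph problem* assigns a set of acceptable outputs to each isomorphism class of graphs on $[n]$. This covers decision, promise, and estimation problems. An algorithm solves the problem *on multigraphs* if, on every multigraph, its output is acceptable for the underlying graph with the stated probability.

**Theorem 5.1.** *Suppose that a graph problem can be solved on multigraphs with $q$ linear queries and success probability $p$. Then it can be solved with $\mathrm{poly}(q,\log n,1/\delta)$ BIS queries and success probability $p-\delta$. The same bound holds for OR, cut, and $\mathsf{u^TMv}$ queries.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=1/2$, and then Theorem 4.1. The output on $G$ is close to the output of the original algorithm on a random multigraph whose underlying graph is isomorphic to $G$.

For the last statement, a BIS query is an OR query. It can also be answered with one $\mathsf{u^TMv}$ query or three cut queries. ∎

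Conversely, one linear query answers any of these four queries. So all five models are polynomially equivalent, up to polylogarithmic factors.

### 5.2. Weighted Parameters

The simulation also applies when multiplicities affect the answer.

**Corollary 5.2.** *Let $\varphi$ be the minimum cut value, the maximum cut value, or the number of copies of a fixed subgraph, with edges counted by multiplicity. Suppose that $q$ linear queries approximate $\varphi$ on multigraphs within a factor $a$. Then $\mathrm{poly}(q,\log n,1/\varepsilon)$ BIS queries approximate $\varphi$ on simple graphs within a factor $(1+\varepsilon)a$.*

*Proof.* Use Theorem 3.1 with mean multiplicity at most $1+\varepsilon'$. For each of these parameters, $\varphi(G^\nu)\ge\varphi(G)$ and $\mathbb E\varphi(G^\nu)\le(1+O(\varepsilon'))\varphi(G)$. For maximum cut, this uses $\varphi(G)\ge|G|/2$.

Take $\varepsilon'$ to be a small constant times $\varepsilon$. By Markov's inequality, $\varphi(G^\nu)\le(1+\varepsilon)\varphi(G)$ with probability $0.99$. Now apply Theorem 4.1. ∎

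### 5.3. Total Properties

A property $P$ defined on all graphs has a unique expansion as a multilinear real polynomial in the variables $\mathbf 1[e\notin G]$. Let $\mathrm{spar}(P)$ be its number of monomials.

**Corollary 5.3.** *For every total graph property $P$, the complexity of $P$ on multigraphs in each of the five models is polynomially related to $\log\mathrm{spar}(P)$, up to polylogarithmic factors.*

*Proof.* The deterministic OR query complexity of a total function lies between $\Omega(\log\mathrm{spar})$ and $\mathrm{poly}(\log\mathrm{spar},\log n)$ [KLMY21]. It is at most the cube of the randomized OR query complexity, times a polylogarithmic factor [CDMRS23]. Combine these facts with Theorem 5.1. ∎

### 5.4. Estimating the Matching Number

Theorem 3.1 turns elementary arguments about OR queries into lower bounds for linear queries with any number of rounds. We give one example. Bounds for one-pass algorithms appear in [AKL17].

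**Theorem 5.4.** *There is a constant $c>0$ such that, for $1\le a\le\sqrt n$, estimating the matching number of a multigraph within a factor $a$ requires $\Omega((\sqrt n/a)^c/\log n)$ linear queries.*

*Proof.* Let $n$ be even, and let $p=1/(100a)$. Make each vertex universal, meaning adjacent to all other vertices, independently with probability $p$. In the first distribution there are no other edges, so the matching number is at most $n/(5a)$ with probability $0.95$. In the second distribution, add a uniformly random perfect matching.

Convert an algorithm with $q$ OR queries into a decision tree on pairs with at most $q$ positive answers, and run it on the first distribution. A query involving a new vertex is positive with conditional probability at least $p$. So with probability $0.95$, the tree touches at most $40q/p$ vertices.

The added matching then changes the transcript with probability $O(q^2/(p^2n))$. Hence success probability $0.9$ requires $q=\Omega(\sqrt n/a)$. Theorem 3.1 transfers this bound to linear queries. ∎

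### 5.5. Necessity of the Assumptions

**Parallel edges.** On simple graphs, one $\mathsf{u^TMv}$ query distinguishes the complete graph from the complete graph with an edge removed. This takes $\Omega(n^2)$ OR queries, because only the query consisting of the missing pair has different answers on the two graphs.

**Symmetry.** Fix a perfect matching $F$, and let $G$ consist of $\Omega\setminus F$ and at most one pair of $F$. One OR query decides whether that pair is present. This takes $\Omega(n)$ BIS queries, because every query covering more than one pair has a positive answer.

**Two sides.** BIS queries cannot be replaced by ordinary independent set queries. Edge estimation needs $n^{\Omega(1)}$ of the latter [CLW20].

## 6. Conclusion

We showed that five query models have the same power, up to a polynomial, for every problem about the underlying graph of a multigraph. For these problems, the $\mathsf{u^TMv}$ model of [RWZ20] captures all adaptive linear measurements, and it has no superpolynomial advantage over BIS queries.

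Several questions remain. Our theorem does not cover algorithms that are correct only on simple graphs. BIS queries cannot simulate all such algorithms, but we do not know whether cut queries can. The best exponent in the simulation is also open, and our bounds say nothing about algorithms that use about $n$ queries. Finally, the proof of Theorem 3.1 does not depend on edges being pairs. An extension of Theorem 4.1 to hypergraphs would therefore give the same equivalence between $k$-linear forms and $k$-partite independent set queries.
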